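\documentclass[11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{Notation}{Notation}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\begin{document}

\begin{frontmatter}

\title{Approximate simultaneous controllability of multi-order fractional systems under several uncertain parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
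This paper concerns linear Caputo systems with $n$ components, each with its own order. We ask when one open-loop control can bring all realizations of an uncertain system uniformly close to any continuous family of targets. For equal orders and analytic coefficients, this is impossible on every parameter set with nonempty interior in dimension at least two. We prove that, when the uncertain parameters are the $n$ diagonal entries of the system matrix, it is possible on every compact parameter set if and only if the orders are rationally independent, the coupling graph is strongly connected and the input matrix is nonzero. A scalar input acting on one component then suffices, in any time and for any strength of the couplings. When only some diagonal entries are uncertain, we obtain a necessary and sufficient criterion of Kalman type under a nonresonance condition on the orders. For rationally independent orders, we also treat analytic single-input families with at most $n$ parameters in arbitrary entries: they are controllable near every parameter value at which the first-order data lie outside an algebraic hypersurface. The results are applied to the linearized R\"ossler system.
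\end{abstract}

\end{frontmatter}

\section{Introduction}

An open-loop control must often be chosen before the parameters of the system are known. If the system has memory, one may ask whether the memory makes this task harder or easier. Consider the parameter-dependent multi-order system
\begin{equation}\label{sys}
\begin{cases}
\partial_t^{\alpha}x_\sigma(t)=A(\sigma)x_\sigma(t)+B(\sigma)u(t), & 0<t<T,\\
x_\sigma(0)=x_{0,\sigma}.
\end{cases}
\end{equation}
Here $\alpha=(\alpha_1,\dots,\alpha_n)\in(0,1]^n$, and $\partial_t^\alpha$ applies the Caputo derivative of order $\alpha_j$ to the $j$-th component. The parameter $\sigma$ ranges over a compact set $K\subset\R^d$, the matrices $A(\sigma)\in\R^{n\times n}$ and $B(\sigma)\in\R^{n\times m}$ are continuous in $\sigma$, and the control $u\in L^\infty(0,T;\R^m)$ does not depend on $\sigma$.

For equal orders, Boutaayamou, Et-tahri and Maniar \cite{BEM} characterized average controllability. They showed that exact simultaneous controllability fails when the $L^2$ space of the parameter is infinite dimensional. They left approximate simultaneous controllability open, and pointed out the lack of a matrix criterion for controlling all realizations at once. We study the approximate problem in mean square and in the stronger uniform sense:
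\[
\forall x_0,x_1\in C(K;\R^n),\ \forall\eps>0,\ \exists u,\qquad
\max_{\sigma\in K}|x_\sigma(T;x_{0,\sigma};u)-x_{1,\sigma}|<\eps .
\]
With equal orders, the memory has no effect on this property (Remark \ref{rem:equal}). A theorem of Chen \cite{Chen23} then excludes it whenever $A$ and $B$ are real-analytic, $d\ge2$ and $K$ has nonempty interior, whatever the number of inputs.

Different orders lead to a very different answer. Our main model is that of \emph{uncertain rates}:
\begin{equation}\label{rates}
A(\sigma)=A+\diag(\sigma_1,\dots,\sigma_d,0,\dots,0),\qquad B(\sigma)=B,\qquad 1\le d\le n .
\end{equation}
For $d=n$, Theorem \ref{thm:main} states that the uniform property holds on every compact set $K\subset\R^n$ if and only if
\[
\alpha_1,\dots,\alpha_n\text{ are rationally independent},\quad
\text{the graph of $A$ is strongly connected},\quad B\neq0 .
\]
There is no smallness, symmetry, spectral or genericity assumption. The same three conditions are necessary for mean-square controllability, as soon as the law of $\sigma$ dominates a positive multiple of Lebesgue measure on some open set.

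For $d<n$, Theorem \ref{thm:kalman} gives a necessary and sufficient criterion under the nonresonance condition
\begin{equation}\label{NR}
k\in\mathbb{Z}^n,\quad k\cdot\alpha=0\quad\Longrightarrow\quad k_1=\dots=k_d=0 .
\end{equation}
The components with known rates may share one order, for instance the order $1$. The criterion then consists of a Kalman rank condition and two finite tests on matrix products.

Finally, we let $d\le n$ parameters enter all the coefficients analytically. For rationally independent orders and one input, Theorem \ref{thm:local} gives an algebraic sufficient condition for uniform controllability on a neighborhood of a given parameter value. Corollary \ref{cor:generic} shows that this condition is generic.

Rational independence allows us to treat $s^{\alpha_1},\dots,s^{\alpha_n}$ as independent variables in the transfer function. That step is elementary. The difficulty is that a scalar input then yields one convolution equation for $n$ unknown measures. We recover $n$ equations from it by a complex stationary phase argument near infinity. Shortest closed walks in the coupling graph determine the critical points. These points are indexed by a finite abelian group, and the $n$ components of the state correspond to $n$ distinct characters of this group.

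\subsection{Related literature}

Averaged control was introduced in \cite{Zuazua}, and its relation to simultaneous control was studied in \cite{LZ}. For integer-order systems, approximate simultaneous controllability is also called ensemble controllability. By \cite{Triggiani}, it amounts to the density of the span of the columns of the functions $A(\sigma)^kB(\sigma)$. Conditions for one real parameter, or for arcs in the plane, are obtained through polynomial approximation in \cite{HS,DS,LZT}. Graph conditions on the zero pattern of one-parameter ensembles are studied in \cite{Chen22}.

For several parameters, the closest results are negative. Dirr and Sch\"onlein \cite{DS} exclude uniform controllability with one input, and Chen \cite{Chen23} excludes $L^p$ controllability, $2\le p\le\infty$, for real-analytic systems with any number of inputs. For multi-order fractional systems, the solution theory can be found in \cite{DST}. The Gramian and rank tests of \cite{TT,XWL} concern a single system with known matrices.

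Several ideas in the proofs come from other fields. The use of complex stationary phase follows analytic microlocal analysis \cite{Sjostrand} and its application to support theorems \cite{BQ}. Solving equations by a generic scaling with a binomial limit is the idea of polyhedral homotopy \cite{HuS}. The dimension count in the necessity part of Theorem \ref{thm:main} is of the kind used in \cite{Lipshitz}, and the penalized maximum in Theorem \ref{thm:local} is a form of Ekeland's principle \cite{Ekeland}.

\subsection{Contents}
Section \ref{Sec2} collects the tools. Section \ref{Sec3} gives the solution formula and the duality relation. Section \ref{Sec4} proves a uniqueness theorem for the dual problem, deduces the criteria for uncertain rates, and then treats general analytic families. Section \ref{Sec5} applies the results to the R\"ossler system, and Section \ref{Sec6} lists the questions that remain open.

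\section{Preliminaries}\label{Sec2}

The product $a\cdot b=\sum_ja_jb_j$ is bilinear, also for complex vectors. For a multi-index $\gamma$, we write $|\gamma|=\sum_j\gamma_j$ and $z^{-\gamma}=\prod_jz_j^{-\gamma_j}$. For $s>0$, we set $s^\alpha=(s^{\alpha_1},\dots,s^{\alpha_n})$. A complex vector $z$ is called \emph{large} if $\min_j|z_j|$ is sufficiently large. Real numbers are \emph{rationally independent} if they are linearly independent over $\mathbb{Q}$. All measures are finite Borel measures.

\subsection{Overview of fractional calculus}
For $a>0$, let
\[
I^af(t)=\frac1{\Gamma(a)}\int_0^t(t-s)^{a-1}f(s)\,ds .
\]
Then $I^aI^{a'}=I^{a+a'}$, and $I^a$ maps $L^\infty(0,T)$ into $C([0,T])$ with norm at most $T^a/\Gamma(a+1)$. We put $I^\alpha=\diag(I^{\alpha_1},\dots,I^{\alpha_n})$. As usual, a solution of \eqref{sys} is a continuous solution of
\begin{equation}\label{volterra}
x_\sigma=x_{0,\sigma}+I^\alpha\bigl(A(\sigma)x_\sigma+B(\sigma)u\bigr).
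\end{equation}

\subsection{Overview of graph and linear algebra concepts}
The \emph{graph} of $M\in\C^{N\times N}$ has vertices $1,\dots,N$ and an edge $j\to i$ whenever $i\ne j$ and $M_{ij}\neq0$. It is \emph{strongly connected} if there is a walk from each vertex to each other vertex. This is automatic for $N=1$.

Split $M$ into blocks $M_{11},M_{1*},M_{*1},M_{**}$ by separating the first index from the others, and let $b\in\C^N$. For $z=(z_2,\dots,z_N)$ such that $Q=(\diag z-M_{**})^{-1}$ exists, define
\begin{equation}\label{schurdata}
\lambda=M_{11}+M_{1*}QM_{*1},\qquad
r=\begin{pmatrix}1\\ QM_{*1}\end{pmatrix},\qquad
l=\begin{pmatrix}1\\ (M_{1*}Q)^\top\end{pmatrix},\qquad
v=(l\cdot b)\,r .
\end{equation}
Block inversion gives
\begin{equation}\label{schur}
\bigl(\diag(z_1,z)-M\bigr)^{-1}b=\frac{v}{z_1-\lambda}+\begin{pmatrix}0&0\\0&Q\end{pmatrix}b .
\end{equation}
Differentiation gives $\partial_{z_j}\lambda=-l_jr_j$. The derivative of $\lambda$ with respect to $M$, in a direction $M'$, is $l\cdot M'r$.

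We also use Dedekind's lemma: distinct characters of a group are linearly independent.

\subsection{Overview of complex analysis concepts}
The next two facts are classical \cite{Boas}. The first follows from the convergence of the logarithmic integral. The second follows from the inequality $h(0)+h(\pi)\ge0$ for the indicator function $h$.

\begin{lemma}\label{lem:entire}
\textup{(i)} If the Fourier transform of a compactly supported measure on $\R$ is $O(e^{-c\xi})$ as $\xi\to+\infty$, for some $c>0$, then the measure is zero.

\textup{(ii)} If $g\not\equiv0$ is entire on $\C$ and $|g(\xi)|\le e^{a|\xi|}$, then $\limsup_{\xi\to+\infty}\xi^{-1}\log|g(\xi)|\ge-a$.
\end{lemma}

We need Laplace's method with a shifted argument. The order in which the coordinates are shifted will matter.

\begin{lemma}\label{lem:laplace}
Let $\mathcal Q=[-\delta,\delta]^N$. Let $\psi$ and $g$ be holomorphic near the polydisc $\{\max_j|y_j|\le2\delta\}$, with $\psi$ scalar and $g$ vector valued. Assume that $\psi(0)=0$, $\nabla\psi(0)=0$ and $\re\psi(y)\le-c|y|^2$ on $\mathcal Q$, where $c>0$. For $\xi>0$ and $h\in\C^N$ with $\max_j|h_j|\le\delta$, put
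\[
J(\xi,h)=\Bigl(\frac{\xi}{2\pi}\Bigr)^{N/2}\int_{\mathcal Q}e^{\xi\psi(y-h)}g(y-h)\,dy .
\]
\textup{(i)} As $\xi\to+\infty$, $J(\xi,0)\to\det(-\psi''(0))^{-1/2}g(0)$. The convergence is uniform if $\psi$ and $g$ depend continuously on a parameter in a compact set, with $c$ fixed.

\textup{(ii)} Suppose that, for all $j$, all $s\in[0,1]$ and all $y\in\mathcal Q$ with $|y_j|=\delta$,
\[
\re\psi\bigl(y-(0,\dots,0,sh_j,h_{j+1},\dots,h_N)\bigr)\le-c' .
\]
Then $|J(\xi,h)-J(\xi,0)|\le C\xi^{N/2}e^{-c'\xi}\sup|g|$, where $C$ depends only on $N$ and $\delta$.
\end{lemma}

\begin{proof}
For (i), substitute $y=y'/\sqrt\xi$. Dominated convergence leads to a Gaussian integral, which also fixes the branch of the square root. For (ii), move $h_1$ to $0$ along a segment, then $h_2$, and so on. By the fundamental theorem of calculus, $\partial_{h_j}J$ is a difference of integrals of the same integrand over the two faces $y_j=\pm\delta$. The hypothesis bounds these integrals.
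\end{proof}

\section{Well-posedness and duality relation}\label{Sec3}

For large $z\in\C^n$ and $Z=\diag z$, the Neumann series defines matrices $R_\gamma(\sigma)$ by
\begin{equation}\label{neumann}
(Z-A(\sigma))^{-1}=\sum_{k\ge0}(Z^{-1}A(\sigma))^kZ^{-1}=\sum_{\gamma\in\mathbb{N}^n\setminus\{0\}}R_\gamma(\sigma)z^{-\gamma}.
\end{equation}
They are continuous and satisfy $|R_\gamma(\sigma)|\le C^{|\gamma|}$ on $K$. We write
\[
G(z,\sigma)=(Z-A(\sigma))^{-1}B(\sigma).
\]

\begin{proposition}\label{prop:wp}
For every $x_{0,\sigma}\in\R^n$ and $u\in L^\infty(0,T;\R^m)$, system \eqref{sys} has the unique solution
\begin{equation}\label{duhamel}
x_\sigma(t;x_{0,\sigma};u)=x_{0,\sigma}+\sum_{\gamma\neq0}R_\gamma(\sigma)\,I^{\gamma\cdot\alpha}\bigl(A(\sigma)x_{0,\sigma}+B(\sigma)u\bigr)(t).
\end{equation}
For bounded data, the series converges uniformly in $t\in[0,T]$, in $\sigma\in K$, and in $\alpha$ on compact subsets of $(0,1]^n$.
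\end{proposition}

\begin{proof}
By the semigroup law, $(I^\alpha A(\sigma))^kI^\alpha=\sum_{|\gamma|=k+1}R_\gamma(\sigma)I^{\gamma\cdot\alpha}$. Since $\gamma\cdot\alpha\ge|\gamma|\min_j\alpha_j$, the norm of this operator decays faster than every exponential in $k$. Equation \eqref{volterra}, written for $x_\sigma-x_{0,\sigma}$, is therefore uniquely solved by its Neumann series.
\end{proof}

\begin{Notation}
For an $\R^n$-valued measure $\nu$ on $K$, we set
\[
c_\gamma=\int_K(R_\gamma(\sigma)B(\sigma))^\top d\nu(\sigma),\qquad
F_\nu(z)=\int_KG(z,\sigma)^\top d\nu(\sigma)=\sum_{\gamma\neq0}c_\gamma z^{-\gamma}.
\]
We call $\nu$ an \emph{annihilator} if $\int_Kx_\sigma(T;0;u)\cdot d\nu(\sigma)=0$ for every control $u$.
\end{Notation}

\begin{lemma}\label{lem:duality}
The following statements are equivalent:
\begin{itemize}
\item[\textup{(i)}] $\nu$ is an annihilator;
\item[\textup{(ii)}] $\sum_{\gamma\cdot\alpha=a}c_\gamma=0$ for every $a>0$;
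\item[\textup{(iii)}] $F_\nu(s^\alpha)=0$ for all large real $s$.
\end{itemize}
Under \eqref{NR}, they imply $F_\nu(z_1,\dots,z_d,s^{\alpha_{d+1}},\dots,s^{\alpha_n})=0$ for all large $(z_1,\dots,z_d)$ and all large real $s$. For rationally independent orders, they imply $F_\nu\equiv0$.
\end{lemma}

\begin{proof}
By \eqref{duhamel}, (i) means that $\sum_\gamma c_\gamma t^{\gamma\cdot\alpha-1}/\Gamma(\gamma\cdot\alpha)=0$ on $(0,T)$. Only finitely many $\gamma$ have $\gamma\cdot\alpha$ below a given bound. If (ii) fails, the smallest exponent at which it fails therefore dominates this series as $t\to0$. It also dominates the series of $F_\nu(s^\alpha)$ as $s\to\infty$. This proves the equivalences.

Under \eqref{NR}, the number $\gamma\cdot\alpha$ determines $\gamma_1,\dots,\gamma_d$. At the point $z=(z_1,\dots,z_d,s^{\alpha_{d+1}},\dots,s^{\alpha_n})$, the monomials $z^{-\gamma}$ with $\gamma\cdot\alpha=a$ thus have a common value, and (ii) gives $F_\nu(z)=0$. For rationally independent orders, each sum in (ii) has at most one term.
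\end{proof}

In particular, the annihilators do not depend on $T$. The next lemma replaces the resolvent by exponentials.

\begin{lemma}\label{lem:exp}
Let $m=1$, and let $\lambda(z,\sigma)$ and $v(z,\sigma)$ be given by \eqref{schurdata} for the pair $(A(\sigma),B(\sigma))$. If $F_\nu\equiv0$, then
\begin{equation}\label{exp}
\int_Ke^{\tau\lambda(z,\sigma)}v(z,\sigma)\cdot d\nu(\sigma)=0
\qquad\text{for all $\tau\in\C$ and all large $z\in\C^{n-1}$.}
\end{equation}
The threshold for $z$ depends only on $\max_K|A(\sigma)|$.
\end{lemma}

\begin{proof}
Multiply $F_\nu(z_1,z)$ by $e^{\tau z_1}$, integrate in $z_1$ over a large circle, and use \eqref{schur}.
\end{proof}

\section{Controllability analysis}\label{Sec4}

\begin{definition}
Let $T>0$ and let $\mu$ be a probability measure on $K$.
\begin{itemize}
\item System \eqref{sys} is \emph{uniformly simultaneously controllable on $K$} if, for every $x_0\in C(K;\R^n)$, the final states $\sigma\mapsto x_\sigma(T;x_{0,\sigma};u)$ form a dense subset of $C(K;\R^n)$.
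\item It is \emph{approximately simultaneously controllable for $\mu$} if the same holds with $L^2(\mu;\R^n)$ in place of $C(K;\R^n)$.
\end{itemize}
A compactly supported law $\mu$ is \emph{nondegenerate} if it dominates a positive multiple of Lebesgue measure on some nonempty open subset of $\R^d$.
\end{definition}

The second notion is the one defined in \cite{BEM}. By \eqref{duhamel}, it is enough to consider $x_0=0$ in both. By the Hahn--Banach and Riesz theorems, the first property holds if and only if zero is the only annihilator. The second holds if and only if zero is the only annihilator with a density in $L^2(\mu;\R^n)$. Hence neither depends on $T$, and the first implies the second for every law on $K$.

\begin{remark}\label{rem:equal}
We have $\sum_{|\gamma|=k+1}R_\gamma=A^k$. For equal orders, Lemma \ref{lem:duality}\textup{(ii)} thus says that $\nu$ is orthogonal to the columns of all $A(\sigma)^kB(\sigma)$, exactly as for the order $1$. The obstruction of \cite{Chen23} therefore applies to every common order.
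\end{remark}

\subsection{Shortest walks and critical points}\label{sub:walks}

In this subsection $d\ge2$, the matrix $M\in\R^{d\times d}$ has zero diagonal and a strongly connected graph, and $b\in\R^d$ satisfies $b_1\neq0$. The functions $\lambda,r,l,v$ of $z=(z_2,\dots,z_d)$ are given by \eqref{schurdata}.

We only consider walks that do not visit the vertex $1$ except at their endpoints. An \emph{excursion} is such a walk from $1$ to $1$ with at least one edge. Fix rationally independent numbers $\beta_2,\dots,\beta_d>0$. For a walk $W$, let $c(W)\neq0$ be the product of the entries of $M$ along its edges. Let $z^W$ be the product of the $z_j$, and $|W|$ the sum of the $\beta_j$, over all visits of $W$ to vertices $j\ge2$. We call $|W|$ the \emph{length} of $W$. For large $z$, the Neumann series of $Q$ gives the absolutely convergent expansions
\begin{equation}\label{walksum}
\lambda=\sum_{\text{excursions }W}\frac{c(W)}{z^{W}},\qquad
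r_j=\sum_{W\colon1\to j}\frac{c(W)}{z^{W}},\qquad
l_j=\sum_{W\colon j\to1}\frac{c(W)}{z^{W}}\qquad(j\ge2).
\end{equation}

\begin{lemma}\label{lem:walks}
Let $j,k\ge2$.
\begin{itemize}
\item[\textup{(i)}] There is a unique shortest walk $P_j$ from $1$ to $j$, and a unique shortest excursion $W_j$ through $j$. The latter visits $j$ once and begins with $P_j$.
\item[\textup{(ii)}] Put $\rho_j=|W_j|$. If $W_j$ visits $k$, then $\rho_k\le\rho_j$. If $\rho_k=\rho_j$, then $W_k=W_j$.
\item[\textup{(iii)}] The numbers $\rho_j+\beta_j$, $2\le j\le d$, are rationally independent.
\end{itemize}
\end{lemma}

\begin{proof}
Only finitely many walks have length below a given bound, so shortest walks exist by strong connectivity. By rational independence, two walks of equal length visit each vertex $j\ge2$ equally often.

(i) Two shortest walks from $1$ to $j$ have no repeated vertex and have the same vertex set. If they differ, then at the first place where they part, the second walk jumps to a vertex that the first visits later. This edge shortens the first walk, which is impossible. The shortest walk from $j$ to $1$ is unique for the same reason. Splitting an excursion at its first and last visits to $j$ shows that the only shortest excursion through $j$ is the concatenation of these two walks.

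(ii) The first claim follows from the definition of $\rho_k$. If $\rho_k=\rho_j$, then $W_j$ and $W_k$ visit the same vertices. So $W_j$ is a shortest excursion through $k$, and it equals $W_k$.

(iii) We have $\rho_j+\beta_j=\sum_k(n_{jk}+\delta_{jk})\beta_k$, where $n_{jk}$ counts the visits of $W_j$ to $k$. Group the vertices according to the value of $\rho_j$. By (i) and (ii), the integer matrix $(n_{jk}+\delta_{jk})$ is block triangular, with diagonal blocks $(1+\delta_{jk})$. These blocks are positive definite, so the matrix is invertible.
\end{proof}

From now on, the vertices are numbered so that $\rho_2\le\dots\le\rho_d$. A \emph{class} is a level set of $j\mapsto\rho_j$, and the classes are ordered by the value of $\rho$. The vertices of a class $C$ share one excursion. It visits each vertex of $C$ once and visits no higher class. We put $\zeta^{P_1}=1$ and
\[
\mathcal G=\{\omega\in(\C\setminus\{0\})^{d-1}:\ \omega_j\,\omega^{W_j}=1\text{ for }2\le j\le d\}.
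\]

\begin{lemma}\label{lem:group}
The set $\mathcal G$ is a finite group under componentwise multiplication, and its elements are constant on classes. The vectors $(\omega^{-P_1},\dots,\omega^{-P_d})$, $\omega\in\mathcal G$, span $\C^d$.
\end{lemma}

\begin{proof}
The equations indexed by a class $C$ say that $\omega$ has a constant value $\omega_C$ on $C$, and that $\omega_C^{\#C+1}$ equals a given Laurent monomial in the values on lower classes. They can therefore be solved class by class, with $\#C+1$ choices at each step. Thus the group $\mathcal G$ is finite.

By Dedekind's lemma, it remains to show that the characters $\omega\mapsto\omega^{P_j}$ are distinct. Let $1\le k<j\le d$, and let $C$ be the class of $j$. Choose $\omega\in\mathcal G$ equal to $1$ on all lower classes and to $\exp(2\pi\ii/(\#C+1))$ on $C$. Neither $P_j$ nor $P_k$ visits a higher class. Hence $\omega^{P_j}=\omega_C^{p}$ and $\omega^{P_k}=\omega_C^{q}$, where $p$ and $q$ count the vertices of $C$ on these walks. We have $1\le p\le\#C$. If $k\notin C$, then $q=0$. If $k\in C$, then $p$ and $q$ are the positions of $j$ and $k$ among the vertices of $C$ along the common excursion. In both cases $p\not\equiv q$ modulo $\#C+1$.
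\end{proof}

For small $\eps>0$, and $\zeta$ in $\Omega=\{1/2<|\zeta_j|<2,\ 2\le j\le d\}$, define
\begin{equation}\label{scaling}
z^\eps(\zeta)=(\eps^{-\beta_j}\zeta_j)_j,\qquad
\theta^\eps=\bigl(c(W_j)\eps^{\rho_j+\beta_j}\bigr)_j,\qquad
\Phi_\eps(\zeta)=\lambda(z^\eps(\zeta))+\theta^\eps\cdot z^\eps(\zeta).
\end{equation}
The vector $\theta^\eps$ is real. The elements of the finite group $\mathcal G$ have coordinates of modulus one, so they lie in $\Omega$.

\begin{lemma}\label{lem:crit}
As $\eps\to0$, uniformly on $\Omega$,
\begin{equation}\label{limitgrad}
\eps^{-\rho_j}\partial_j\Phi_\eps(\zeta)\longrightarrow f_j(\zeta):=c(W_j)\bigl(1-\zeta_j^{-1}\zeta^{-W_j}\bigr).
\end{equation}
For each $\omega\in\mathcal G$ and all small $\eps$, the function $\Phi_\eps$ has a nondegenerate critical point $\zeta^{\eps,\omega}$, which tends to $\omega$. For all small $\eps$, the vectors $v(z^\eps(\zeta^{\eps,\omega}))$, $\omega\in\mathcal G$, span $\C^d$.
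\end{lemma}

\begin{proof}
Under the scaling, a walk contributes $c(W)\eps^{|W|}\zeta^{-W}$ to \eqref{walksum}. Only excursions through $j$ contribute to the derivative of $\lambda(z^\eps(\zeta))$ in $\zeta_j$. The shortest is $W_j$, which visits $j$ once. Dominated convergence gives \eqref{limitgrad}. In the same way,
\begin{equation}\label{limitv}
l(z^\eps(\zeta))\cdot b\longrightarrow b_1,\qquad
\eps^{-|P_j|}r_j(z^\eps(\zeta))\longrightarrow c(P_j)\zeta^{-P_j}\quad(j\ge2).
\end{equation}

The map $f=(f_j)$ vanishes on $\mathcal G$, and $f_j$ does not depend on the classes above that of $j$. Its Jacobian matrix at $\omega\in\mathcal G$ is therefore block triangular. For $j,k$ in the same class,
\begin{equation}\label{block}
\partial_kf_j(\omega)=c(W_j)\,\omega_j^{-1}(1+\delta_{jk}).
\end{equation}
So $\omega$ is a nondegenerate zero of $f$. By Cauchy's estimates, \eqref{limitgrad} holds locally in $C^1$, and this zero persists for small $\eps$. Finally, by \eqref{limitv}, the vectors $v(z^\eps(\zeta^{\eps,\omega}))$ converge to those of Lemma \ref{lem:group} after multiplication by one invertible diagonal matrix depending on $\eps$.
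\end{proof}

\subsection{A uniqueness theorem for the dual problem}

The following statement is the core of the paper.

\begin{theorem}\label{thm:unique}
Let $M\in\R^{d\times d}$ have a strongly connected graph, let $b\in\R^d\setminus\{0\}$, and let $\nu$ be a compactly supported $\R^d$-valued measure on $\R^d$. If
\[
\int\bigl(\diag(z-\sigma)-M\bigr)^{-1}b\cdot d\nu(\sigma)=0\qquad\text{for all large }z\in\C^d,
\]
then $\nu=0$.
\end{theorem}

\begin{proof}
After translating $\nu$ and relabelling the coordinates, we may assume that $M$ has zero diagonal and $b_1\neq0$. For $d=1$, the hypothesis says that all moments of $\nu$ vanish. Let $d\ge2$, use the notation of Subsection \ref{sub:walks}, and write $\sigma=(\sigma_1,\sigma')$. Lemma \ref{lem:exp} gives
\begin{equation}\label{start}
\int e^{\ii\xi(\sigma_1+\lambda(z-\sigma'))}\,v(z-\sigma')\cdot d\nu(\sigma)=0
\qquad(\xi>0,\ z\in\C^{d-1}\text{ large}).
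\end{equation}
We shall fix a small $\delta$, then take any sufficiently small $\eps$, and finally let $\xi\to+\infty$.

\emph{Step 1: a contour through each critical point.} Fix $\omega\in\mathcal G$. Choose numbers $w_j$ of modulus one, constant on classes, such that
\[
\ii\,c(W_j)\,\omega_j^{-1}w_j^2=-|c(W_j)| .
\]
For $y=(y_2,\dots,y_d)$ with $|y_j|\le1/4$, put
\[
\zeta(y)=(\zeta_j^{\eps,\omega}+w_jy_j)_j,\qquad
\psi(y)=\ii\bigl(\Phi_\eps(\zeta(y))-\Phi_\eps(\zeta(0))\bigr),\qquad
g(y)=v(z^\eps(\zeta(y))).
\]
Then $\psi(0)=0$ and $\nabla\psi(0)=0$. By \eqref{limitgrad} and Cauchy's estimates,
\begin{equation}\label{derivs}
|\partial_j\psi|\le C\eps^{\rho_j},\qquad
|\partial_j\partial_k\psi|\le C\eps^{\max(\rho_j,\rho_k)},
\end{equation}
with $C$ independent of $\eps$.

Consider the matrix with entries $\eps^{-(\rho_j+\rho_k)/2}\partial_j\partial_k\psi(y)$. If $j$ and $k$ lie in different classes, the entry tends to $0$ with $\eps$, by \eqref{derivs}. If they lie in the same class, the entry tends to $-|c(W_j)|(1+\delta_{jk})$ as $(\eps,y)\to0$, by \eqref{block}. The limit matrix is negative definite. Taylor's formula with integral remainder therefore gives $\delta\in(0,1/8)$ and $\kappa>0$ such that, for all small $\eps$,
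\begin{equation}\label{descent}
\re\psi(y)\le-\kappa\sum_{j=2}^d\eps^{\rho_j}y_j^2\qquad\text{on }\mathcal Q=[-\delta,\delta]^{d-1}.
\end{equation}

\emph{Step 2: integration along the contour.} Let $J_\omega(\xi,h)$ be the integral of Lemma \ref{lem:laplace} for these $\psi$ and $g$. Put $h_j(\sigma)=\eps^{\beta_j}\sigma_j/w_j$, so that
\[
z^\eps(\zeta(y))-\sigma'=z^\eps\bigl(\zeta(y-h(\sigma))\bigr).
\]
As $\eps\to0$, $h(\sigma)$ tends to $0$ uniformly on the support of $\nu$. For $z=z^\eps(\zeta(y))$, we have
\[
\ii\bigl(\lambda(z-\sigma')+\theta^\eps\cdot z-\Phi_\eps(\zeta(0))\bigr)
=\ii\,\theta^\eps\cdot\sigma'+\psi(y-h(\sigma)).
\]
Multiply \eqref{start} by $\exp(\ii\xi(\theta^\eps\cdot z-\Phi_\eps(\zeta(0))))$ and integrate over $y\in\mathcal Q$. This yields
\begin{equation}\label{exact}
\int e^{\ii\xi(\sigma_1+\theta^\eps\cdot\sigma')}\,J_\omega(\xi,h(\sigma))\cdot d\nu(\sigma)=0 .
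\end{equation}

\emph{Step 3: removal of the shift.} Let $\sigma$ lie in the support of $\nu$, and write $h=h(\sigma)$. Let $y\in\mathcal Q$ with $|y_j|=\delta$, and let $s\in[0,1]$. By \eqref{derivs} and \eqref{descent},
\[
\re\psi\bigl(y-(0,\dots,0,sh_j,h_{j+1},\dots,h_d)\bigr)
\le-\kappa\delta^2\eps^{\rho_j}+C\sum_{k\ge j}\eps^{\rho_k}|h_k| .
\]
Since $\rho_k\ge\rho_j$ for $k\ge j$, the right-hand side is at most $-\frac12\kappa\delta^2\eps^{\rho_j}$ for all small $\eps$. Fix such an $\eps$, small enough for every $\omega\in\mathcal G$. By Lemma \ref{lem:laplace}(ii), there is $c>0$ such that
\[
J_\omega(\xi,h(\sigma))=J_\omega(\xi,0)+O(e^{-c\xi})\qquad(\xi\to+\infty),
\]
uniformly on the support of $\nu$. The exponential in \eqref{exact} has modulus one, because $\sigma$ and $\theta^\eps$ are real. Hence
\begin{equation}\label{small}
J_\omega(\xi,0)\cdot\widehat\nu_\eps(\xi)=O(e^{-c\xi}),\qquad\text{where}\quad
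\widehat\nu_\eps(\xi)=\int e^{\ii\xi(\sigma_1+\theta^\eps\cdot\sigma')}\,d\nu(\sigma)\in\C^d .
\end{equation}

\emph{Step 4: conclusion.} By Lemma \ref{lem:laplace}(i), $J_\omega(\xi,0)$ tends to a nonzero multiple of $v(z^\eps(\zeta^{\eps,\omega}))$. By Lemma \ref{lem:crit}, some $d$ of these limits form a basis of $\C^d$. The corresponding $d$ relations \eqref{small} give $\widehat\nu_\eps(\xi)=O(e^{-c\xi})$.

Each component of $\widehat\nu_\eps$ is the Fourier transform of a compactly supported measure on $\R$. Lemma \ref{lem:entire}(i) gives $\widehat\nu_\eps\equiv0$. Thus
\[
\int(\sigma_1+\theta^\eps\cdot\sigma')^k\,d\nu(\sigma)=0\qquad\text{for all $k\ge0$ and all small $\eps$.}
\]
Expand the power. By Lemma \ref{lem:walks}(iii), distinct monomials in $\theta^\eps$ are nonzero multiples of distinct powers of $\eps$. Hence all moments of $\nu$ vanish, and $\nu=0$.
\end{proof}

\subsection{Criteria for uncertain rates}

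Assume \eqref{rates}. Split $A$ and $B$ into blocks $A_{11},A_{12},A_{21},A_{22}$ and $B_1,B_2$, according to $\R^n=\R^d\times\R^{n-d}$. For large real $s$, put
\begin{gather*}
\mathbf Q(s)=\bigl(\diag(s^{\alpha_{d+1}},\dots,s^{\alpha_n})-A_{22}\bigr)^{-1},\\
\mathbf A(s)=A_{11}+A_{12}\mathbf Q(s)A_{21},\qquad
\mathbf B(s)=B_1+A_{12}\mathbf Q(s)B_2 .
\end{gather*}
These matrices are real-analytic in $s$. Consider the following conditions.
\begin{itemize}
\item[(C1)] The graph on $\{1,\dots,d\}$ with an edge $j\to i$ whenever $i\ne j$ and $\mathbf A_{ij}\not\equiv0$ is strongly connected.
\item[(C2)] $\mathbf B\not\equiv0$.
\item[(C3)] If $p\in\R^{n-d}$ and $p^\top\mathbf Q(s)A_{21}\equiv0$, then $p=0$.
\end{itemize}
For $d=n$, we have $\mathbf A=A$ and $\mathbf B=B$, and (C3) is void.

\begin{theorem}\label{thm:kalman}
Assume \eqref{rates} and \eqref{NR}. The following statements are equivalent:
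\begin{itemize}
\item[\textup{(a)}] System \eqref{sys} is uniformly simultaneously controllable on every compact set $K\subset\R^d$, in every time $T>0$.
\item[\textup{(b)}] It is approximately simultaneously controllable for some nondegenerate law, in some time $T>0$.
\item[\textup{(c)}] Conditions \textup{(C1)}, \textup{(C2)} and \textup{(C3)} hold.
\end{itemize}
\end{theorem}

\begin{proof}
Let $G_1$ and $G_2$ consist of the first $d$ and the last $n-d$ rows of $G$. At the point $(z,s^{\alpha_{d+1}},\dots,s^{\alpha_n})$, with $z\in\C^d$ large, block elimination gives
\begin{equation}\label{elim}
G_1=\bigl(\diag(z-\sigma)-\mathbf A(s)\bigr)^{-1}\mathbf B(s),\qquad
G_2=\mathbf Q(s)A_{21}G_1+\mathbf Q(s)B_2 .
\end{equation}

(c) $\Rightarrow$ (a). Let $\nu=(\nu_1,\nu_2)$ be an annihilator on $K$, split in the same way, and put
\[
\nu^s=\nu_1+(\mathbf Q(s)A_{21})^\top\nu_2 .
\]
By Lemma \ref{lem:duality} and \eqref{elim},
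\[
\int G_1^\top d\nu^s+(\mathbf Q(s)B_2)^\top\nu_2(K)=0
\]
for all large $z$ and $s$. The first term tends to $0$ as $\min_j|z_j|\to\infty$, and the second does not depend on $z$. So both vanish. By (C1), (C2) and analyticity, for all large $s$ outside a discrete set, the graph of $\mathbf A(s)$ is strongly connected and $\mathbf B(s)$ has a nonzero column. Theorem \ref{thm:unique} gives $\nu^s=0$ for these $s$, and hence for all large $s$ by continuity. Letting $s\to\infty$ gives $\nu_1=0$. Then (C3) gives $\nu_2(E)=0$ for every Borel set $E$.

(a) $\Rightarrow$ (b). Take the uniform law on a cube.

(b) $\Rightarrow$ (c). We first make an observation. Suppose that
\begin{equation}\label{pde}
L\bigl(p^\top G(s^\alpha,\cdot)\bigr)=0\qquad\text{for all large }s,
\end{equation}
where $p\in\R^n\setminus\{0\}$ and $L\neq0$ is a linear differential operator in $\sigma$ with real polynomial coefficients. Then (b) fails. Indeed, let $O$ be an open set on which $\mu$ dominates a multiple of Lebesgue measure. Choose $\varphi\in C_c^\infty(O)$ with $L^*\varphi\ne0$, where $L^*$ is the formal adjoint. By Lemma \ref{lem:duality}(iii), $p\,L^*\varphi\,d\sigma$ is a nonzero annihilator, and it has a bounded density with respect to $\mu$.

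If (C1) fails, there are $i\neq j$ with no walk from $j$ to $i$. Let $S$ consist of $i$ and all vertices from which $i$ can be reached. No edge enters $S$ from outside, and $j\notin S$. By \eqref{elim}, the rows of $G_1$ indexed by $S$ do not depend on $\sigma_j$. If (C2) fails, then $G_1=0$. If (C3) fails, then $p^\top G_2$ does not depend on $\sigma$ for some $p\neq0$. In each case \eqref{pde} holds with $L$ a first-order partial derivative.
\end{proof}

\begin{remark}\label{rem:kalman}
Suppose that $d<n$ and $\alpha_{d+1}=\dots=\alpha_n$. Expand $\mathbf Q(s)$ in powers of $s^{-\alpha_n}$ and use the Cayley--Hamilton theorem. Condition \textup{(C3)} becomes
\[
\operatorname{rank}\,[A_{21}\ \ A_{22}A_{21}\ \cdots\ A_{22}^{n-d-1}A_{21}]=n-d .
\]
The graph in \textup{(C1)} is the union of the graphs of $A_{11}$ and of $A_{12}A_{22}^kA_{21}$, $0\le k<n-d$. Condition \textup{(C2)} says that $B_1$, or one of the matrices $A_{12}A_{22}^kB_2$ with $0\le k<n-d$, is nonzero.
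\end{remark}

When all the rates are uncertain, no assumption on the orders is needed in advance.

\begin{theorem}\label{thm:main}
Assume \eqref{rates} with $d=n$, and let $\alpha\in(0,1]^n$ be arbitrary. Each of the statements \textup{(a)} and \textup{(b)} of Theorem \ref{thm:kalman} holds if and only if $\alpha_1,\dots,\alpha_n$ are rationally independent, the graph of $A$ is strongly connected, and $B\neq0$.
\end{theorem}

\begin{proof}
By Theorem \ref{thm:kalman}, and since (a) implies (b), it suffices to show that (b) fails when $k\cdot\alpha=0$ for some $k\in\mathbb Z^n\setminus\{0\}$. Write $k=k^+-k^-$ with $k^\pm\in\mathbb N^n$. The nonzero polynomial $\Pi(z)=z^{k^+}-z^{k^-}$ vanishes at every point $s^\alpha$.

Let $g(z,\sigma)$ be the first row of $G$, and let $\Delta=\det(\diag z-A(\sigma))$. For $|\gamma|\le N$, the $m$ entries of $\Delta^{N+1}\partial_\sigma^\gamma g$ are polynomials in $(z,\sigma)$, of degree at most $n(N+1)$ in $z$. Over the field $\R(\sigma)$ and modulo $\Pi$, such rows lie in a space of dimension $O(N^{n-1})$. There are $\binom{N+n}{n}$ indices $\gamma$, so these rows are linearly dependent modulo $\Pi$ for large $N$. Clearing denominators gives an operator $L\neq0$ with polynomial coefficients such that $\Pi$ divides $\Delta^{N+1}Lg$. Thus \eqref{pde} holds.
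\end{proof}

For a prescribed accuracy, only finitely many resonances must be avoided. In particular, rational orders can be used.

\begin{corollary}\label{cor:finite}
Assume \eqref{rates} with $d=n$, where the graph of $A$ is strongly connected and $B\neq0$. Fix $K$, $T$, data $x_0,x_1\in C(K;\R^n)$, and numbers $\eps>0$ and $a_0\in(0,1)$. There is a finite set $\mathcal Z\subset\mathbb Z^n\setminus\{0\}$ with the following property. If $\alpha\in[a_0,1]^n$ and $k\cdot\alpha\neq0$ for all $k\in\mathcal Z$, then some control achieves $\max_K|x_\sigma(T;x_{0,\sigma};u)-x_{1,\sigma}|<\eps$.
\end{corollary}

\begin{proof}
Let $V_N$ be the span of the columns of the functions $R_\gamma B$ with $|\gamma|\le N$. It does not depend on $\alpha$. By Theorem \ref{thm:unique}, the union of the $V_N$ is dense in $C(K;\R^n)$. By Proposition \ref{prop:wp}, the functions $\sigma\mapsto x_{1,\sigma}-x_\sigma(T;x_{0,\sigma};0)$, for $\alpha\in[a_0,1]^n$, form a compact set. They therefore all lie within $\eps/2$ of one space $V_N$.

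Let $\mathcal Z$ consist of the $k\neq0$ with $\sum_j|k_j|\le N+N/a_0$. If $|\gamma|\le N$ and $\gamma'\cdot\alpha=\gamma\cdot\alpha$, then $|\gamma'|\le N/a_0$, so the hypothesis on $\alpha$ forces $\gamma'=\gamma$. By Lemma \ref{lem:duality}(ii), every annihilator vanishes on $V_N$. Hence $V_N$ lies in the closure of the set of states reachable from zero.
\end{proof}

\subsection{General analytic uncertainty}

Now let $m=1$, and let $A(\sigma)$ and $B(\sigma)$ be real-analytic near $0\in\R^d$, with no prescribed structure. Let $\lambda(z,\sigma)$ and $v(z,\sigma)$ be as in Lemma \ref{lem:exp}. At $\sigma=0$ they are defined on the connected open set
\[
\mathcal U=\{z\in\C^{n-1}:\det(\diag z-A_{**}(0))\neq0\}.
\]
With $l$ and $r$ computed at $\sigma=0$, define $\Theta:\C\times\mathcal U\to\C^d$ by
\[
\Theta(\tau,z)=\tau\nabla_\sigma\lambda(z,0)=\tau\bigl(l(z)\cdot\partial_iA(0)\,r(z)\bigr)_{1\le i\le d}.
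\]

\begin{theorem}\label{thm:local}
Let the orders be rationally independent. Suppose that there are $\theta\in\C^d\setminus\{0\}$ and points $\eta^k=(\tau^k,z^k)\in\C\times\mathcal U$, $1\le k\le n$, such that:
\begin{itemize}
\item $\Theta(\eta^k)=\theta$, and the differential of $\Theta$ at $\eta^k$ is surjective, for every $k$;
\item the vectors $v(z^1,0),\dots,v(z^n,0)$ are linearly independent.
\end{itemize}
Then system \eqref{sys} is uniformly simultaneously controllable on some compact neighborhood of $0$, in every time $T>0$.
\end{theorem}

\begin{proof}
For $\eta=(\tau,z)$, put $S(\eta,\sigma)=\tau\lambda(z,\sigma)$ and $v(\eta,\sigma)=v(z,\sigma)$, extended holomorphically in $\sigma$. Choose $w\in\R^d$ with $\theta\cdot w\neq0$. The real local change of parameter $\sigma\mapsto\sigma+\frac a2(\sigma\cdot\sigma)w$ preserves the hypotheses and adds $a(\theta\cdot w)I$ to $S_{\sigma\sigma}(\eta^k,0)$. We may therefore assume that these $n$ matrices are invertible. We write $|\cdot|_1$ for the $\ell^1$ norm.

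\emph{Step 1: a common phase.} Fix $k$. Restrict $\eta$ to a $d$-dimensional affine subspace through $\eta^k$ on which $S_{\sigma\eta}(\eta^k,0)$ is invertible. For $(\eta,\vartheta)$ near $(\eta^k,\theta)$, the function $\sigma\mapsto S(\eta,\sigma)-\vartheta\cdot\sigma$ has a unique critical point $\sigma^*(\eta,\vartheta)$ near $0$. Let $H(\eta,\vartheta)$ be the critical value. Then
\[
\phi:=S(\eta,\sigma)-\vartheta\cdot\sigma-H(\eta,\vartheta)
=\tfrac12(\sigma-\sigma^*)\cdot S_{\sigma\sigma}(\eta,\sigma^*)(\sigma-\sigma^*)+O(|\sigma-\sigma^*|^3).
\]
The matrix $\partial_\eta\sigma^*=-S_{\sigma\sigma}^{-1}S_{\sigma\eta}$ is invertible. Hence, as a function of $\eta$, $\phi$ has a nondegenerate critical point with value $0$ at the point where $\sigma^*(\eta,\vartheta)=\sigma$.

Choose affine coordinates $y\in\C^d$ on the subspace, centered at $\eta^k$, in which the Hessian at this point is $-I$ when $(\sigma,\vartheta)=(0,\theta)$. Let $y^*(\sigma,\vartheta)$ be the critical point, and put $\psi(y)=\phi(y^*+y)$. Fix $\delta$ small. For $(\sigma,\vartheta)$ sufficiently close to $(0,\theta)$, we have $\re\psi\le-|y|^2/4$ on $\mathcal Q=[-\delta,\delta]^d$. Since $y^*$ is then close to $0$, the hypothesis of Lemma \ref{lem:laplace}(ii) holds with $h=y^*$ and $c'=\delta^2/8$. By that lemma, the function
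\[
E^k(\sigma,\vartheta,\xi)=\Bigl(\frac\xi{2\pi}\Bigr)^{d/2}\int_{\mathcal Q}e^{\xi\phi(y)}v(y,\sigma)\,dy
\]
converges uniformly as $\xi\to+\infty$. Its limit is continuous and equals $v(z^k,0)$ at $(0,\theta)$.

Let $E$ be the matrix with rows $(E^k)^\top$. It is holomorphic in $\sigma$. There are $\rho\in(0,|\theta|_1)$, $C$ and $\xi_0$ such that
\begin{equation}\label{Ebounds}
|E(\sigma,\vartheta,\xi)|\le C,\quad|E(0,\vartheta,\xi)^{-1}|\le C
\qquad\text{if }\max_i|\sigma_i|\le\rho,\ |\vartheta-\theta|_1\le\rho,\ \xi\ge\xi_0 .
\end{equation}

\emph{Step 2: the relation satisfied by an annihilator.} Let $\nu$ be an annihilator on $K=[-\eps,\eps]^d$. By Lemmas \ref{lem:duality} and \ref{lem:exp}, it satisfies \eqref{exp}. Fix a connected open set $\mathcal U'\Subset\mathcal U$ that contains an open set of large points and all values of $z$ on the $n$ contours of Step 1. For small $\eps$, the integral in \eqref{exp} is holomorphic on $\mathcal U'$, so it vanishes there. Replace $\tau$ by $\xi\tau$, multiply by $e^{-\xi H}$ and integrate over each contour. We obtain
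\begin{equation}\label{Erel}
\int_Ke^{\xi\vartheta\cdot\sigma}E(\sigma,\vartheta,\xi)\,d\nu(\sigma)=0
\qquad(|\vartheta-\theta|_1\le\rho,\ \xi\ge\xi_0).
\end{equation}

\emph{Step 3: a penalized maximum.} Suppose that $\nu\ne0$, and normalize its total variation to $1$. The entire function $g(p)=\int e^{p\cdot\sigma}d\nu(\sigma)$ is not identically zero, and $|g(p)|\le e^{\eps|p|_1}$. Choose $\vartheta$ with $|\vartheta-\theta|_1<\rho/2$ and $g(\vartheta)\ne0$. By Lemma \ref{lem:entire}(ii), there is $\xi\ge\xi_0$ with $|g(\xi\vartheta)|\ge e^{-2\eps\xi|\vartheta|_1}$.

Let $p\in\C^d$ maximize $|g(p)|\exp(-\sqrt\eps\,|p-\xi\vartheta|_1)$. The maximum exists if $\eps<1$. Comparison with the value at $\xi\vartheta$ gives $g(p)\neq0$ and
\[
(\sqrt\eps-\eps)\,|p-\xi\vartheta|_1\le3\eps\xi|\vartheta|_1 .
\]
Thus $|p/\xi-\theta|_1\le\rho$ if $\eps$ is small, independently of $\nu$. Maximality also gives $|g(p+h)|\le|g(p)|e^{\sqrt\eps|h|_1}$ for all $h\in\C^d$. Cauchy's estimates with radii $\gamma_i/\sqrt\eps$ then yield
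\[
|\partial^\gamma g(p)|\le(e\sqrt\eps)^{|\gamma|}|g(p)| .
\]
Write $E(\sigma,p/\xi,\xi)=\sum_\gamma E_\gamma\sigma^\gamma$. By \eqref{Ebounds}, $|E_\gamma|\le C\rho^{-|\gamma|}$ and $|E_0^{-1}|\le C$. By \eqref{Erel}, $\sum_\gamma E_\gamma\partial^\gamma g(p)=0$. Therefore
\[
|g(p)|\le C^2\sum_{\gamma\neq0}\Bigl(\frac{e\sqrt\eps}{\rho}\Bigr)^{|\gamma|}|g(p)| ,
\]
which is impossible for small $\eps$. So zero is the only annihilator on $K$.
\end{proof}

\begin{corollary}\label{cor:generic}
Let $1\le d\le n$. There is a nonzero polynomial $\mathcal P$, depending only on $n$ and $d$, with the following property. For rationally independent orders, every real-analytic single-input family with
\[
\mathcal P\bigl(A(0),\partial_1A(0),\dots,\partial_dA(0),B(0)\bigr)\neq0
\]
is uniformly simultaneously controllable on some compact neighborhood of $0\in\R^d$.
\end{corollary}

\begin{proof}
The two conditions of Theorem \ref{thm:local} involve only the displayed data, and they make sense for complex data. Let $\mathcal X$ be the set of complex data that satisfy them. It is the projection of a set defined by polynomial equations and inequations, so it is constructible by Chevalley's theorem. By the implicit function theorem, it is open in the usual topology. A constructible set with nonempty interior contains the complement of an algebraic hypersurface. It thus suffices to show that $\mathcal X\neq\emptyset$.

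This is clear for $n=1$. For $n\ge2$, let $A(0)$ be real, with zero diagonal and a strongly connected graph. Take $\partial_iA(0)=\mathsf e_i\mathsf e_i^\top$ and $B(0)=\mathsf e_1$, where $(\mathsf e_i)$ is the standard basis. If $d=n$, then $\Theta(\tau,z)=\tau(1,-\nabla_z\lambda(z,0))$. At the points $(1,z^\eps(\zeta^{\eps,\omega}))$ of Lemma \ref{lem:crit}, this map equals $(1,\theta^\eps)$ and has an invertible differential, and the corresponding vectors $v$ span $\C^n$. For $d<n$, keep only the first $d$ components of $\Theta$.
\end{proof}

\section{Application to the fractional R\"ossler system}\label{Sec5}

We take the linearized R\"ossler system used in \cite{BEM}, and give each component its own order:
\begin{equation}\label{rossler}
\begin{cases}
\partial_t^{\alpha_1}x_1=-x_2-x_3,\\
\partial_t^{\alpha_2}x_2=x_1+ax_2,\\
\partial_t^{\alpha_3}x_3=bx_1-cx_3+u .
\end{cases}
\end{equation}
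In \cite{BEM}, the orders equal $0.97$, the parameter $a$ is random, and the mean state is controlled. In the examples below, the orders are rationally independent, for instance $\alpha=(0.97,\ 2\sqrt2/3,\ \sqrt{15}/4)$.

\begin{example}[$a$ and $c$ uncertain]
Fix $b\neq0$. The coupling graph $2\leftrightarrow1\leftrightarrow3$ is strongly connected. Apply Theorem \ref{thm:main} to a compact set of points $\sigma=(0,a,-c)$. The single input $u$ then controls \eqref{rossler} uniformly over any compact set of pairs $(a,c)$, in any time. With equal orders, this fails on every rectangle, by Remark \ref{rem:equal}.
\end{example}

\begin{example}[$a$ and $b$ uncertain]
Fix $c$, and put $p=(z_2-a)^{-1}$ and $q=(z_3+c)^{-1}$. Then
\[
\lambda=-p-bq,\qquad v=-q\,(1,p,bq)^\top,\qquad\Theta=-\tau\,(p^2,q).
\]
At the three points given by $p\in\{1,2,3\}$, $q=p^2$ and $\tau=p^{-2}$, the map $\Theta$ equals $(-1,-1)$ and has a surjective differential. For $b\neq0$, the three vectors $v$ are independent, by the Vandermonde determinant. Theorem \ref{thm:local} gives uniform simultaneous controllability near every pair $(a,b)$ with $b\neq0$.
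\end{example}

\begin{example}[$b$ and $c$ uncertain]
Let $G_1,G_2,G_3$ be the entries of the column $G$. Differentiating the resolvent gives $\partial_bG=G_1G$ and $\partial_cG=-G_3G$, so that $\partial_cG_1+\partial_bG_3=0$. Hence $(\partial_c\varphi,0,\partial_b\varphi)\,db\,dc$ is an annihilator for every test function $\varphi$. Controllability fails on every rectangle of pairs $(b,c)$, for all orders. Thus the genericity assumption in Corollary \ref{cor:generic} cannot be replaced by strong connectivity.
\end{example}

\section{Conclusion}\label{Sec6}

When the uncertain parameters are the $n$ rates of a multi-order system, approximate simultaneous controllability over a parameter region is decided by three conditions: rational independence of the orders, strong connectivity of the coupling graph, and a nonzero input. Under a nonresonance condition, a criterion of Kalman type covers any subset of uncertain rates. For rationally independent orders, generic analytic families with at most $n$ parameters are controllable on small parameter sets.

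Three questions are not settled here. The proofs use duality and give no bound on the size of the controls. For $d<n$, we do not characterize controllability when \eqref{NR} fails. For uncertain off-diagonal entries, our condition is only sufficient, and the result is local in the parameter.

\end{document}
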